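# The Agent Order Required for Distributed Nash Equilibria in Leader-Based Consensus Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks when memoryless feedback of the local consensus error can be an exact Nash equilibrium of the standard multi-agent differential game on a strongly connected digraph. First, we consider smooth nonlinear agents of order $n$ whose linearized drift is not Hurwitz. If an exponentially stabilizing equilibrium of this kind exists, then every agent lies on a directed cycle of length at most $2n+1$. Second, we show that no graph is excluded at all orders. On every strongly connected digraph, a stabilizable linear agent model can be extended by stable modes, with agent-dependent input matrices, so that a static consensus protocol is an exact Nash equilibrium for suitable positive definite weights. The form of the performance index is unchanged. Finally, on the directed ring with $N\ge3$ nodes, unit edge weights and a sufficiently large common pinning gain, the least order of agents with non-Hurwitz drift that admit such an equilibrium is between $\lfloor N/2\rfloor$ and $\lfloor N/2\rfloor+4$.

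**Index Terms**—Consensus problem, multi-agent differential game, distributed Nash equilibrium, inverse optimality, agent order.

## I. Introduction

Differential graphical games were introduced in [1] to make leader-following consensus both optimal and distributed. Each agent pays for its local consensus error $e_i$, its own control and the controls of its neighbors. Zhang, Zhang, Yang and Luo [2] formulated this game for nonlinear agents with a common drift and individual input gains on a strongly connected digraph. They approximate a value function $V_i(e_i)$ by a fuzzy critic, which produces a policy depending only on $e_i$ and the agent's own state.

It has since been recognized that optimality and locality conflict. In [3], value functions are shown to depend on all upstream agents. Liu *et al.* [4] showed for linear agents that the best responses of the standard game are in general not distributed. The remedies have been to redesign the performance index [4] (see also the adaptive scheme [5]) or to replace the Nash equilibrium by another solution concept [6], [7]. For sparse stochastic games, [8] gives conditions under which the influence of distant players is small.

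However, a nonlocal value function can have a local minimizing policy. These results therefore do not tell us on which graphs the original game can have a distributed equilibrium, or for which agents. Inverse optimality does not settle this either. Kalman's criterion [9], its extension to games [10] and the cooperative designs of [11] allow weights on the global state, whereas agent $i$ here may weight only $e_i$ and neighboring controls.

In this paper, we show that the order of the agents, compared with the cycle lengths of the graph, is a decisive quantity. The contributions are as follows.

1. For nonlinear agents whose linearized drift is not Hurwitz, a stabilizing distributed Nash equilibrium requires a cycle of length at most $2n+1$ through every agent, whatever the weights and gains (Theorem 1).
2. On every strongly connected digraph, with arbitrary edge weights and pinning, the unmodified game has a distributed Nash equilibrium for suitably extended linear agents and suitable weights (Theorem 2).
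3. On strongly pinned uniform directed rings, the lower bound on the order is attained up to an additive constant of four (Theorem 3).

Section II collects preliminaries and Section III states the problem. Sections IV, V and VI prove the three theorems. Section VII gives an example and Section VIII concludes.

## II. Preliminaries

We write $D=d/dt$ and $\jmath=\sqrt{-1}$. The $i$th unit vector is $\iota_i$.

### A. Graph Theory

The digraph has $N\ge2$ nodes, is strongly connected and has no self loops. The weight $a_{ij}$ is positive exactly when there is an edge from $j$ to $i$. Let $N_i=\{j:a_{ij}>0\}$ and $\bar N_i=N_i\cup\{i\}$. The pinning gains $b_i\ge0$ are not all zero. With $L$ the Laplacian matrix, put
$$H=[h_{ij}]=L+\operatorname{diag}\{b_i\}.$$
Let $\ell_i$ be the length of the shortest directed cycle through node $i$. Let $\chi$ be the chromatic number of the underlying undirected graph.

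We use the following standard facts [12]. The matrix $H$ is a nonsingular M-matrix, and $H^{-1}$ has positive entries. If $M$ is a nonsingular M-matrix, then $-M$ is Hurwitz, and the principal submatrices, Schur complements and positive diagonal multiples of $M$ are nonsingular M-matrices. If a complex matrix $C$ satisfies $|c_{jj}|\ge m_{jj}$ and $|c_{jl}|\le -m_{jl}$ for $j\ne l$, then $C$ is invertible and $|C^{-1}|\le M^{-1}$ entrywise. We call this last fact the comparison principle.

### B. The Kalman–Yakubovich–Popov Lemma

**Lemma 1** [13]. Let $\dot x=Fx+Gw$ with $F$ Hurwitz, and let $\sigma(x,w)$ be a real quadratic form. Suppose its Hermitian extension is positive at $((\jmath\omega I-F)^{-1}Gw,\,w)$ for all $w\neq0$ and $\omega\in\mathbb R\cup\{\infty\}$. Then there is a symmetric $P$ such that $\sigma(x,w)-2x^TP(Fx+Gw)$ is positive definite in $(x,w)$.

## III. Consensus Error Dynamic System

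As in [2], the agents and the leader obey
$$\dot x_i=f(x_i)+g_i(x_i)u_i,\qquad \dot x_0=f(x_0),\qquad x_i\in\mathbb R^n. \tag{1}$$
We assume that $f,g_i\in C^1$ and $f(0)=0$, and we put $A=\frac{\partial f}{\partial x}(0)$ and $B_i=g_i(0)$. Let $z$ stack the vectors $z_j=x_j-x_0$. The local consensus error is
$$e_i=\sum_{j}h_{ij}z_j=E_iz,\qquad E_i=\iota_i^TH\otimes I_n .$$
The performance index is $J_i=\int_0^\infty r_i\,dt$, where
$$r_i=e_i^TQ_{ii}e_i+u_i^TR_{ii}u_i+\sum_{j\in N_i}u_j^TR_{ij}u_j \tag{2}$$
and all the weights are positive definite.

**Definition 1.** A *local policy* is a $C^1$ feedback $u_i=\mu_i(x_i,e_i)$ with $\mu_i(\cdot,0)=0$. Put $K_i=-\frac{\partial\mu_i}{\partial e_i}(0,0)$. An $N$-tuple of local policies is *stabilizing* if
$$\mathcal A=I_N\otimes A-\operatorname{diag}\{B_jK_j\}(H\otimes I_n)$$
is Hurwitz.

**Definition 2.** A stabilizing $N$-tuple of local policies is a *distributed Nash equilibrium* if, for $x_0\equiv0$ and all initial states in a neighborhood of the origin, no agent can lower its index by using another control while the others keep their policies. The equilibrium is *global* if this holds for all initial states of the agents and the leader.

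If $A$ is Hurwitz, local consensus needs no control, and trivial equilibria exist on every graph (take $f(x)=-x$, $g_i=0$, $u_i=0$). We therefore pose the following problem.

**Problem 1.** Given $H$, find the least order $n^*(H)$ for which some agents (1) with non-Hurwitz $A$, and some weights in (2), admit a distributed Nash equilibrium.

Suppose the agents are linear and every $j\neq i$ uses $u_j=-K_je_j$. In terms of the deviation $v=u_i+K_ie_i$, the dynamics are
$$\dot z=\mathcal Az+\mathcal B_iv,\qquad \mathcal B_i=\iota_i\otimes B_i. \tag{3}$$

## IV. The Cycle-Length Obstruction

**Theorem 1.** Suppose that $A$ is not Hurwitz, and let $n_A\le n$ be the degree of its minimal polynomial. If a distributed Nash equilibrium exists, then
$$\ell_i\le 2n_A+1\qquad\text{for every } i.$$

*Proof.* Fix $i$, write $\mathcal B=\mathcal B_i$, and suppose that $\ell_i\ge2n_A+2$.

*Step 1 (stationarity).* Let agent $i$ use $u_i=\mu_i+\theta Me_i$, where $M$ is a fixed matrix and $\theta$ is small. The linearized closed loop $\mathcal A_\theta=\mathcal A+\theta\mathcal BME_i$ is Hurwitz. By exponential stability and dominated convergence, the index from the initial state $\varepsilon z$, divided by $\varepsilon^2$, tends to $z^TP_\theta z$ as $\varepsilon\to0$. Here
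$$\begin{aligned}0={}&\mathcal A_\theta^TP_\theta+P_\theta\mathcal A_\theta+E_i^T\big[Q_{ii}+(K_i-\theta M)^TR_{ii}(K_i-\theta M)\big]E_i\\&+\sum_{j\in N_i}E_j^TK_j^TR_{ij}K_jE_j .\end{aligned}$$
The Nash property gives $P_\theta\ge P:=P_0$, so $dP_\theta/d\theta=0$ at $\theta=0$. Differentiating the equation gives
$$(ME_iz)^T(\mathcal B^TP-R_{ii}K_iE_i)z=0$$
for all $M$ and $z$. The vectors with $E_iz\ne0$ are dense, so $\mathcal B^TP=R_{ii}K_iE_i$. With $\mathcal A_o=\mathcal A+\mathcal BK_iE_i$, it follows that
$$\mathcal A_o^TP+P\mathcal A_o=\sum_{j\in\bar N_i}E_j^TW_jE_j \tag{4}$$
for some symmetric matrices $W_j$.

*Step 2 (propagation along the graph).* Write $E_i=h_{ii}\iota_i^T\otimes I_n-Y$, where $Y=\sum_{j\in N_i}a_{ij}\iota_j^T\otimes I_n$. The $j$th block of $\mathcal A_o^k\mathcal B$ vanishes unless there is a path of length at most $k$ from $i$ to $j$. The nodes of $N_i$ are at distance at least $\ell_i-1$ from $i$, and their neighbors are at distance at least $\ell_i-2$. Hence
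$$Y\mathcal A_o^k\mathcal B=0\quad(k\le2n_A),\qquad E_j\mathcal A_o^k\mathcal B=0\quad(j\in N_i,\ k\le 2n_A-1). \tag{5}$$

Let $p$ be the minimal polynomial of $A$ and put $Z=p(\mathcal A_o)\mathcal B$. The $i$th block row of $\mathcal A_o$ is $\iota_i^T\otimes A$. So the $i$th block of $\mathcal A_o^kZ$ is $A^kp(A)B_i=0$, and
$$E_i\mathcal A_o^kZ=-Y\mathcal A_o^kZ\qquad(k\ge0). \tag{6}$$
By (5), both sides vanish for $k\le n_A$.

*Step 3 (states of zero cost).* Put $\Gamma_{k,l}=(\mathcal A_o^k\mathcal B)^TP\mathcal A_o^lZ$. Then
$$\Gamma_{0,l}=R_{ii}K_iE_i\mathcal A_o^lZ=0\qquad(l\le n_A).$$
By (4)–(6), $\Gamma_{k+1,l}+\Gamma_{k,l+1}=0$ whenever $k+l\le n_A-1$. Thus $\Gamma_{k,0}=0$ for $k\le n_A$, which gives $Z^TPZ=0$.

Since $Q_{ii}>0$, this forces $E_ie^{\mathcal At}Z\equiv0$. Then $e^{\mathcal At}Z=e^{\mathcal A_ot}Z$, and (6) yields $Y\mathcal A_o^kp(\mathcal A_o)\mathcal B=0$ for all $k$. This is a linear recurrence of order $n_A$ for the sequence $Y\mathcal A_o^k\mathcal B$, whose first $n_A$ terms vanish by (5). Therefore $Y$ vanishes on the controllable subspace of $(\mathcal A_o,\mathcal B)$, which is also that of $(\mathcal A,\mathcal B)$.

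*Step 4 (contradiction).* Take $\xi\ne0$ with $A\xi=\lambda\xi$ and $\operatorname{Re}\lambda\ge0$, and put $z^*=H^{-1}\iota_i\otimes\xi$. Then
$$(\lambda I-\mathcal A)z^*=\mathcal BK_i\xi. \tag{7}$$
As $\mathcal A$ is Hurwitz, $z^*$ belongs to the complexified controllable subspace. But
$$Yz^*=\sum_{j\in N_i}a_{ij}(H^{-1})_{ji}\,\xi\ne0 .$$
This contradicts Step 3. ∎

**Remark 1.** The proof uses only small changes of the local gain. The conclusion therefore holds even if deviations are restricted to local policies, and it also holds for $R_{ij}\ge0$. For single integrators in any dimension it requires $\ell_i\le3$. For double integrators it requires $\ell_i\le5$.

**Remark 2.** When $A$ is not Hurwitz, the equilibrium cost of agent $i$ is never a function of $e_i$ alone (compare [3], [4]). Otherwise $P$ would vanish on $\ker E_i$. Since $e_j$ is arbitrary on that subspace, $R_{ij}>0$ would force $K_j=0$ for $j\in N_i$. Then (7), written for node $j$, would make $\lambda$ an eigenvalue of $\mathcal A$. Thus the equilibria constructed below for such drifts cannot be obtained from the ansatz $V_i(e_i)$ of [1], [2].

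## V. Distributed Nash Equilibria on Arbitrary Digraphs

### A. Equivalent Running Costs

Consider (3) for a fixed $i$. For quadratic forms $\alpha,\beta$ in $(z,v)$, write $\alpha\sim\beta$ if
$$\alpha-\beta=\frac d{dt}(z^TSz)$$
along all solutions, for some symmetric $S$. This is the usual calculus of quadratic differential forms [14]. In particular, if $y_1,y_2$ are linear functions of $z$, then $\dot y_1^Ty_2\sim-y_1^T\dot y_2$.

**Lemma 2.** Let the agents be linear and let $\mathcal A$ be Hurwitz. If $r_i\sim\|v\|^2$ for every $i$, then $u_i=-K_ie_i$ is a global distributed Nash equilibrium against all locally square-integrable deviations.

*Proof.* If $J_i<\infty$, then $e_i,u_i\in L^2$. Hence $v\in L^2$ and $z(t)\to0$. Therefore $J_i=\int_0^\infty\|v\|^2dt-z(0)^TSz(0)$, which is least for $v=0$. ∎

**Lemma 3.** Let $\zeta,\eta$ be linear functions of $z$ with $\dot\eta=F\eta+G\zeta$, where $F$ is Hurwitz. Every positive definite form in $\zeta$ is equivalent to a positive definite form in $(\zeta,\eta)$.

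*Proof.* Let $F^TP+PF=-I$. Add $-\varepsilon\frac d{dt}(\eta^TP\eta)=\varepsilon\|\eta\|^2-2\varepsilon\eta^TPG\zeta$ with $\varepsilon>0$ small. ∎

### B. Choice of the Gains

The next lemma gives a protocol that is optimal for each agent if the state weight is allowed to be global. It is proved in Appendix A.

**Lemma 4.** Let all agents have the model $(A_0,B_0)$, which is stabilizable with $B_0\in\mathbb R^{n_0\times m}$ of rank $m$. There are a matrix $K$ and numbers $k_j>0$ such that $u_j=-k_jKe_j$ is stabilizing and, for every $i$,
$$\|v\|^2\sim\|u_i\|^2+z^TQ_i^0z\qquad\text{with } Q_i^0>0. \tag{8}$$

### C. Localization of the Weights

We now remove the global weight. Shaping a quadratic index by appended filter states is classical [15]. The difficulty here is that the optimal feedback must not use those states.

**Theorem 2.** Let $H$ be as in Section II, and let $(A_0,B_0)$, $K$ and $k_j$ be as in Lemma 4. There are linear agents $(A,B_j)$ of order
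$$n=n_0+mN+m\chi(Nn_0+1)$$
and positive definite weights in (2) with the following properties.

(I) The first $n_0$ states obey $\dot x_j^0=A_0x_j^0+B_0u_j$, and the remaining eigenvalues of $A$ have negative real parts.

(II) The protocol $u_j=-k_jKe_j^0$, which uses only the errors of these original states, is a global distributed Nash equilibrium.

*Proof.* *Step 1 (the agents).* Let $\mathcal A_0$ be the closed-loop matrix of Lemma 4. Put
$$\Lambda(s)=(s+1)\det(sI-\mathcal A_0),\qquad d=\deg\Lambda=Nn_0+1.$$
Let $(F,G)$ be the companion realization of $\Lambda(D)\varphi=w$, with $\varphi\in\mathbb R^m$ and state $(\varphi,\dots,\varphi^{(d-1)})$. Choose a proper coloring $c(j)\in\{1,\dots,\chi\}$. Append to agent $j$ the states
$$\dot\tau_j^l=-\tau_j^l+\mathbb 1_{l=j}\,u_j\qquad(l=1,\dots,N),$$
$$\dot\eta_j^c=F\eta_j^c+G\Big(Kx_j^0+\mathbb 1_{c=c(j)}\frac{u_j}{k_jh_{jj}}\Big)\qquad(c=1,\dots,\chi).$$
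The drift is the same for all agents, (I) holds, and the protocol is stabilizing.

Fix $i$. For $j\in\bar N_i$, let $\nu_j$ be the $\tau^j$-component of $e_i$ divided by $h_{ij}$. Let $\Phi$ be $k_i$ times the $\eta^{c(i)}$-component of $e_i$. No neighbor of $i$ has color $c(i)$, so
$$\dot\nu_j=-\nu_j+u_j,\qquad \dot\Phi=F\Phi+Gv.$$
In particular, $\Phi=(\varphi,\dots,\varphi^{(d-1)})$ with $\Lambda(D)\varphi=v$.

*Step 2 (a local model of the network).* Let $X=(z^0,\nu)$, where $z^0$ collects the original components of $z$ and $\nu=(\nu_j)_{j\in\bar N_i}$. Then $\dot X=\bar AX+\bar Bv$, where $\bar A$ is block triangular with diagonal blocks $\mathcal A_0$ and $-I$. Hence $\Lambda(\bar A)=0$, and
$$\Xi(s)=\Lambda(s)(sI-\bar A)^{-1}\bar B$$
is a polynomial matrix of degree less than $d$.

Put $\hat X=\Xi(D)\varphi$ and $\tilde X=X-\hat X$, and use hats and tildes for their components. Then $\hat X$ is a linear function of $\Phi$, and
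$$\dot{\hat X}=\bar A\hat X+\bar Bv,\qquad \dot{\tilde X}=\bar A\tilde X.$$
Since $\bar A$ is Hurwitz, the Lyapunov equation shows that every quadratic form in $\tilde X$ is equivalent to zero.

For $j\in\bar N_i$, split $u_j=\hat u_j+\tilde u_j$, where $\hat u_j=(D+1)\hat\nu_j$ and $\tilde u_j=(D+1)\tilde\nu_j$. The pair $(\hat z^0,v)$ solves the original system with controls $\hat u_j$, so (8) applies to it. For $j\ne i$, $\hat u_j$ is linear in $\hat z^0$. Therefore, for small $\rho>0$,
$$\|v\|^2\sim\|\hat u_i\|^2+\rho\sum_{j\in N_i}\|\hat u_j\|^2+\hat z^{0T}Q^1\hat z^0,\qquad Q^1>0. \tag{9}$$

*Step 3 (the cross terms).* We have $\|\hat u_j\|^2\sim\|u_j\|^2-2\hat u_j^T\tilde u_j$. Also $\hat u_j=U_j(D)\varphi$ for a polynomial matrix $U_j$ of degree at most $d$. All derivatives of $\tilde\nu_j$ are linear functions of $z$, so integration by parts gives
$$\hat u_j^T\tilde u_j\sim\varphi^TU_j(-D)^T(D+1)\tilde\nu_j .$$
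Because $\Lambda(D)\tilde\nu_j=0$, we may replace $U_j(-s)^T(s+1)$ by its remainder $T_j(s)$ modulo $\Lambda(s)$. Integrating by parts in the opposite direction gives
$$\hat u_j^T\tilde u_j\sim\big(T_j(-D)^T\varphi\big)^T\tilde\nu_j .$$
This is bilinear in $(\Phi,\tilde\nu_j)$, because $\deg T_j<d$. So (9) becomes, for some matrix $M$,
$$\|v\|^2\sim\|u_i\|^2+\rho\sum_{j\in N_i}\|u_j\|^2+\hat z^{0T}Q^1\hat z^0+\Phi^TM\tilde\nu. \tag{10}$$

*Step 4 (positive definiteness).* Let $B^+$ be a left inverse of $\iota_i\otimes B_0$, and put $\Phi'=\Phi-GB^+\hat z^0$. Then $\dot\Phi'-F\Phi'$ is linear in $\hat z^0$. By Lemma 3, $\hat z^{0T}Q^1\hat z^0$ is equivalent to a positive definite form in $(\hat z^0,\Phi')$. This is a positive definite form in $\Phi$.

Now add $\kappa(\|\tilde e_i^0\|^2+\|\tilde\nu\|^2)\sim0$, where $\tilde e^0_i=\sum_jh_{ij}\tilde z^0_j$. For large $\kappa$, the last two terms of (10) become a positive definite form in $(\Phi,\tilde e_i^0,\tilde\nu)$, and hence in $(\Phi,e_i^0,\nu)$.

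As the remaining coordinates of $e_i$, take its $\tau^l$-components for $l\notin\bar N_i$ and, for $c\ne c(i)$, its $\eta^c$-component minus
$$G\sum_{j\in N_i,\ c(j)=c}\frac{h_{ij}}{k_jh_{jj}}\,\nu_j .$$
These coordinates form a stable system driven only by $(e_i^0,\nu)$. A second application of Lemma 3 gives a positive definite form $e_i^TQ_{ii}e_i$. Thus $r_i\sim\|v\|^2$ with $R_{ii}=I$ and $R_{ij}=\rho I$, and Lemma 2 proves (II). ∎

**Remark 3.** Taking $A_0=0$ and $B_0=1$, Theorems 1 and 2 give, for every $H$,
$$\max_i\lfloor\ell_i/2\rfloor\le n^*(H)\le(\chi+1)(N+1).$$
In particular, $\lfloor N/2\rfloor\le n^*(H)\le4(N+1)$ on a directed ring with arbitrary weights and pinning.

**Remark 4.** The weights in Theorem 2 are constructed rather than prescribed. The extended agents are stabilizable but need not be controllable, and their input matrices differ, as (1) allows. The appended states enter the index but not the controller.

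## VI. The Least Order on Directed Rings

In this section $N_i=\{i-1\}$ with indices modulo $N$. All edge weights are one and all pinning gains equal $b$.

**Theorem 3.** For every $N\ge3$ there is $b_N$ such that, for $b\ge b_N$,
$$\lfloor N/2\rfloor\le n^*(H)\le\lfloor N/2\rfloor+4 .$$
The upper bound is realized by a global equilibrium of single integrators extended by stable modes.

*Proof.* The lower bound is Theorem 1. For the upper bound, put
$$h=1+b,\quad \delta=h^{-N},\quad \rho=\delta^{1/2},\quad \kappa=\delta^{3/4},\quad r=\lfloor N/2\rfloor+1 .$$
All limits below are taken as $\delta\to0$ with $N$ fixed.

*Step 1 (the agents).* Take agents of order $r+3$,
$$\dot\xi_j=u_j,\qquad \dot\eta_j=F\eta_j+\beta\xi_j,\qquad \dot\tau_j=-\tau_j+(1,j)^Tu_j,$$
where $\eta_j\in\mathbb R^r$ and $\tau_j\in\mathbb R^2$. The Hurwitz matrix $F$ and the vector $\beta$ are chosen in Step 3. The protocol is $u_j=-e_j^\xi/h$, and it is stabilizing.

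Fix $i$ and write $\xi=e_i^\xi/h$ and $\eta=e_i^\eta/h$, so that $\dot\eta=F\eta+\beta\xi$. For $j\ne i$ we have $(D+1)z_j^\xi=z_{j-1}^\xi/h$. Put
$$p=h^{N-1}z_{i-1}^\xi,\qquad y=\dot p=h^{N-1}u_{i-1},\qquad a(s)=(s+1)^{N-1}-\delta .$$
Then $p,\dots,p^{(N-1)}$ are linear functions of $z$, $\xi=a(D)p$, and $u_i=\dot\xi+\delta y$. Since $v=u_i+\xi$,
$$v^2\sim u_i^2+\xi^2+2\delta\,\xi y. \tag{11}$$

The vectors $(1,j)^T$ are pairwise independent. Hence $e_i^\tau$ has coordinates $\nu,\nu'$ with
$$\dot\nu=-\nu+y,\qquad \dot\nu'=-\nu'+u_i .$$

We also need the following rule. For $k\le N$ and $l\le N-1$, integration by parts gives $p^{(k)}p^{(l)}\sim0$ if $k-l$ is odd, and $p^{(k)}p^{(l)}\sim(-1)^{(k-l)/2}(p^{((k+l)/2)})^2$ if $k-l$ is even. So, for $\deg f_1\le N$ and $\deg f_2\le N-1$, the class of $f_1(D)p\cdot f_2(D)p$ depends only on its *symbol* $\operatorname{Re}[f_1(\jmath\omega)\overline{f_2(\jmath\omega)}]$.

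*Step 2 (splitting the cross term).* Define the polynomial
$$w(s)=\frac{s-a(s)/a(1)}{s-1}.$$
Differentiating $\nu\,w(D)p$ and using $\nu y\sim\nu^2$, we get
$$-y\,w(D)p\sim\nu^2-\nu\xi/a(1).$$
Hence, with $\vartheta(s)=2\delta a(s)-\rho s+\kappa w(s)$,
$$2\delta\,\xi y\sim\rho y^2+\kappa\nu^2-\kappa\nu\xi/a(1)+y\,\vartheta(D)p. \tag{12}$$
The last term has symbol $\omega^2\sigma(\omega)$, where $\sigma(\omega)=\operatorname{Im}\vartheta(\jmath\omega)/\omega$. This is an even polynomial of degree at most $N-2$, and $\sigma/\rho\to-1$ coefficientwise.

There is a unique real polynomial $q$ of degree at most $N-2$ with
$$\operatorname{Re}[q(\jmath\omega)\overline{a(\jmath\omega)}]=\sigma(\omega).$$
Indeed, the left side defines a linear map into the even polynomials of degree at most $2N-4$, and both spaces have dimension $N-1$. The map is injective because $a(s)$ and $a(-s)$ are coprime. Comparing symbols gives
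$$y\,\vartheta(D)p\sim\dot\xi\;q(D)y. \tag{13}$$

*Step 3 (a realization of half the order).* We claim that, for small $\delta$, there are $F,\beta$ and $\gamma=O(\rho)$ such that $(F,\beta)$ converges, the limit of $F$ is Hurwitz, and
$$\gamma^T(sI+F)^{-1}\beta=q(s)/a(s)+O(s^{-N-1})\qquad(s\to\infty). \tag{14}$$
We use the Schwarz form underlying Routh approximation [16].

Expand $-q/(\rho a)=\sum_{k\ge0}\lambda_ks^{-k-1}$. This function converges to a stable, strictly proper function whose real part on the imaginary axis is $(1+\omega^2)^{-(N-1)}$. For $\operatorname{Re}s>0$ the limit therefore equals
$$\int\frac{d\mu(\omega)}{s-\jmath\omega},\qquad d\mu=\frac{d\omega}{\pi(1+\omega^2)^{N-1}} .$$
The moments of $\mu$ are finite up to order $2N-4\ge2r-2$. So $\lambda_k\to\lambda_k^*=\int(\jmath\omega)^kd\mu$ for $k\le2r-2$.

Since $\mu$ is even, its orthonormal polynomials of degree less than $r$ satisfy a three-term recurrence with zero diagonal and positive coefficients $\alpha_1,\dots,\alpha_{r-1}$. Let $J$ be the skew-symmetric tridiagonal matrix with this subdiagonal. Then
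$$\lambda_k^*=\lambda_0^*\,\iota_1^TJ^k\iota_1\qquad(k\le2r-2).$$

Put $F_*=-J-\iota_r\iota_r^T$. It is Hurwitz, because $F_*+F_*^T=-2\iota_r\iota_r^T$ and $(\iota_r^T,F_*)$ is observable. A walk from index $1$ that uses the $(r,r)$ entry and returns has length at least $2r-1$. Thus the minimal triple $(-F_*,\iota_1,\lambda_0^*\iota_1^T)$ has the Markov parameters $\lambda_k^*$ for $k\le2r-2$.

Among the first $2r$ Markov parameters of this triple, replace those with $k\le N-1$ by $\lambda_k$. As $N-1\le2r-2$, the change tends to zero. The $r\times r$ Hankel matrix of the triple is nonsingular. Hence the modified parameters have a companion realization $(-F,\beta,-\gamma^T/\rho)$ of order $r$ that depends continuously on them. Its limit is similar to the triple. This proves the claim.

*Step 4 (replacing the last term by local states).* Define the polynomial row vector
$$\Theta(s)=\gamma^T\big(a(s)I-a(-F)\big)(sI+F)^{-1},$$
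of degree at most $N-2$. Multiply (14) by $a(s)$, and compare the polynomial parts and the coefficients of $s^{-1}$. This gives
$$\Theta(s)\beta=q(s),\qquad \gamma^Ta(-F)\beta=0 .$$
Put $\zeta=F\eta+\beta\xi=\dot\eta$ and $c^T=\gamma^Ta(-F)F$. Using $\dot\zeta=F\zeta+\beta\dot\xi$ and $a(D)y=\dot\xi$, we obtain
$$\frac d{dt}\big[(\Theta(D)y)\,\zeta\big]=\dot\xi\,\gamma^T\zeta-y\,c^T\eta+\dot\xi\;q(D)y .$$
Moreover,
$$-\dot\xi\,\gamma^T\zeta\sim\xi\,\gamma^TF\zeta,\qquad y\,c^T\eta=(\dot\nu+\nu)c^T\eta\sim\nu\,c^T(\eta-\zeta).$$
Combining these relations with (11)–(13) gives
$$v^2\sim u_i^2+\rho y^2+\Big[\xi^2+\kappa\nu^2-\frac{\kappa\nu\xi}{a(1)}+\xi\,\gamma^TF\zeta+\nu\,c^T(\eta-\zeta)\Big]. \tag{15}$$

*Step 5 (positive definiteness).* The variable $\eta'=\xi-\nu'+\delta\nu$ satisfies $\dot\eta'=-\eta'+\xi$. With $\bar\xi=(\xi,\eta,\eta')$, the pair $(\bar\xi,\nu)$ is a system of coordinates for $e_i$.

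By Lemma 3, $\xi^2$ is equivalent to a form bounded below by $\varepsilon_0\|\bar\xi\|^2$. The constant $\varepsilon_0>0$ can be taken independent of small $\delta$, because $(F,\beta)$ converges and the limit of $F$ is Hurwitz. Since $\gamma$, $c$ and $\kappa$ are $O(\rho)$, the bracket in (15) is equivalent to a form in $e_i$ bounded below by
$$(\varepsilon_0-C\rho)\|\bar\xi\|^2-C\rho\,|\nu|\,\|\bar\xi\|+\kappa\nu^2$$
for a constant $C$. This is positive definite for small $\delta$, because $\rho^2/\kappa\to0$.

Thus $r_i\sim v^2$ with $Q_{ii}>0$, $R_{ii}=1$ and $R_{i,i-1}=\rho h^{2N-2}$. The pair $(F,\beta)$ does not depend on $i$, so Lemma 2 applies. ∎

## VII. Example

Consider three single integrators on the directed triangle, with unit edge weights and pinning gains. Then $e_i=2z_i-z_{i-1}$. Take
$$r_i=e_i^2+u_i^2+8u_{i-1}^2 .$$
Suppose that agents 2 and 3 use $u_j=-e_j$, and let
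$$V_1=2z_1^2-2z_1z_3+(z_2-2z_3)^2+4z_3^2 .$$
From $\dot z_2=z_1-2z_2$ and $\dot z_3=u_3=z_2-2z_3$ we get $\dot V_1=2u_1e_1-8u_3^2$. Therefore
$$r_1+\dot V_1=(u_1+e_1)^2 .$$
By symmetry and Lemma 2, $u_i=-e_i$ is a global distributed Nash equilibrium. The value $V_1$ depends on $z_2$, which agent 1 does not observe, but its policy does not.

Here $\ell_i=3=2n+1$, so Theorem 1 is attained with equality. On a ring with four nodes, the same theorem rules out such an equilibrium for single integrators under every choice of weights and local policies.

## VIII. Conclusion

For agents whose linearized drift is not Hurwitz, an exponentially stabilizing distributed Nash equilibrium requires a cycle of length at most $2n+1$ through every node. Conversely, every strongly connected digraph admits such an equilibrium for suitably extended linear agents and suitable weights. On strongly pinned uniform rings, the required order is $N/2+O(1)$. The growth of $n^*(H)$ on bidirectional graphs, where all $\ell_i=2$, remains open. So does the existence question for agents with identical input matrices.

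## Appendix A: Proof of Lemma 4

We first treat scalar integrators, with $u_j=-k_je_j$ for $j\neq i$. Let $\mathsf K=\operatorname{diag}\{k_j\}$, and let the subscript $*$ denote the indices other than $i$. The transfer function from $z_i$ to $e_i$ is
$$\psi_i(s)=h_{ii}-H_{i*}(s\mathsf K_*^{-1}+H_{**})^{-1}H_{*i}.$$

*Step 1 (a frequency inequality).* We show that, for every nonsingular M-matrix $H$ and every $\varepsilon>0$, there are positive gains with
$$-\operatorname{Re}[s\psi_i(s)]\ge-\varepsilon k_i\qquad(s\in\jmath\mathbb R,\ i=1,\dots,N). \tag{16}$$
The gains are placed on separated scales, in the spirit of [17]. We use induction on $N$. The case $N=1$ is trivial.

For $j,l<N$ put
$$h_{jl}(t)=h_{jl}-t\,h_{jN}h_{Nl}/h_{NN}.$$
The matrix $H(1)$ is a Schur complement of $H$. Choose $k_1,\dots,k_{N-1}$ so that (16) holds for $H(1)$ with $\varepsilon/2$. The function $\operatorname{Re}[s\psi_N(s)]$ is bounded on $\jmath\mathbb R$ and does not depend on $k_N$. So (16) holds for $i=N$ when $k_N$ is large.

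Let $i<N$, and let $*$ now exclude both $i$ and $N$. Eliminating node $N$ replaces $H$ by $H(t)$, where
$$t=\frac{k_Nh_{NN}}{s+k_Nh_{NN}} .$$
For imaginary $s$ we have $|t|\le1$, $\operatorname{Re}t\ge0$ and $\operatorname{Re}(st)=k_Nh_{NN}|1-t|^2$. Hence
$$-\operatorname{Re}[s\psi_i(s)]=k_Nh_{iN}h_{Ni}|1-t|^2+\operatorname{Re}\Psi(s,t), \tag{17}$$
where
$$\Psi(s,t)=s\,H_{i*}(t)\big(s\mathsf K_*^{-1}+H_{**}(t)\big)^{-1}H_{*i}(t).$$
By the comparison principle applied with $H_{**}(1)$, the function $\Psi$ is continuous on the compact set $(\jmath\mathbb R\cup\{\infty\})\times\{|t|\le1\}$. Furthermore,
$$\Psi(\infty,t)=\sum_{j\neq i,N}k_jh_{ij}(t)h_{ji}(t),\qquad \operatorname{Re}\Psi(s,1)\ge-\varepsilon k_i/2,$$
the inequality being the induction hypothesis.

Suppose that (16) fails for this $i$ along a sequence $k_N\to\infty$. Pass to a limit point $(s_0,t_0)$ of the offending pairs $(s,t)$. The first term on the right of (17) is nonnegative, so $\operatorname{Re}\Psi(s_0,t_0)\le-\varepsilon k_i$. Thus $t_0\ne1$, which forces $s_0=\infty$. It also forces $h_{iN}h_{Ni}=0$, since otherwise (17) would tend to $+\infty$.

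But then each product $h_{ij}(t)h_{ji}(t)$ is affine in $t$ with nonnegative coefficients. As $\operatorname{Re}t_0\ge0$, we get $\operatorname{Re}\Psi(\infty,t_0)\ge0$. This contradiction proves (16).

*Step 2 (scalar integrators).* The comparison principle gives $|\psi_i(s)|\ge c_i:=1/(H^{-1})_{ii}$ on $\jmath\mathbb R$, for all gains. Take $\varepsilon=\min_ic_i^2/4$ in (16). Then
$$\operatorname{Re}\frac{s}{\psi_i(s)}=-\frac{\operatorname{Re}[s\psi_i(s)]}{|\psi_i(s)|^2}\ge-\frac{k_i}4 .$$
Since $h_{ii}u_i=\dot e_i+\sum_{j\in N_i}a_{ij}u_j$, we have
$$v^2-u_i^2\sim k_i^2e_i^2+\frac{2k_i}{h_{ii}}\,e_i\sum_{j\in N_i}a_{ij}u_j. \tag{18}$$

Regard $(z_j)_{j\ne i}$ as a state driven by the input $e_i$. Its system matrix is minus a positive diagonal multiple of a Schur complement of $H$, so it is Hurwitz. The frequency response of the right side of (18) is
$$k_i^2+2k_i\operatorname{Re}[s/\psi_i(s)]\ge k_i^2/2 .$$
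By Lemma 1, there are $Q_i>0$ and a symmetric $S_i$ such that
$$v^2-u_i^2-\frac d{dt}(z^TS_iz)=z^TQ_iz. \tag{19}$$
The closed-loop matrix $-\mathsf KH$ is Hurwitz.

*Step 3 (general agents).* Choose coordinates $(y,\zeta)$ in which $B_0=[I\ \ 0]^T$, so that
$$\dot y=A_{11}y+A_{12}\zeta+u,\qquad \dot\zeta=A_{21}y+A_{22}\zeta .$$
The pair $(A_{22},A_{21})$ is stabilizable. After replacing $y$ by $y+T\zeta$ for a suitable matrix $T$, we may assume that $A_{22}$ is Hurwitz. Let $A_{22}^TP+PA_{22}=-I$, and take $K=\bar k\,[I\ \ 0]$.

Let $y$ and $\zeta$ now denote the stacked components of $z$. Applying (19) to each coordinate of $y$ gives
$$\begin{aligned}&\|v\|^2-\|u_i\|^2-\bar k\frac d{dt}\big[y^T(S_i\otimes I)y+\zeta^T(I\otimes P)\zeta\big]\\&\qquad=\bar k^2y^T(Q_i\otimes I)y+\bar k\|\zeta\|^2+\bar k\,O(\|y\|^2+\|y\|\|\zeta\|).\end{aligned}$$
The right side does not involve $v$ and is positive definite for large $\bar k$. This proves (8).

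Finally, set $v=0$ and replace $S_i$ by a Lyapunov matrix of $-\mathsf KH$. The same estimate shows that the bracket is a strict Lyapunov function for large $\bar k$, so the protocol is stabilizing. ∎
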